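# Sample-Size Thresholds for Uncertainty Quantification in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Dong and Lam proved a central limit theorem for the plug-in Q-values of a fixed Markov decision process. We determine how much data such a theorem needs when the number of states $S$, the number of actions and the horizon $H=1/(1-\gamma)$ are large. Let $n$ be the sample size and $m$ the number of observations at the least visited state-action pair. We give a finite-sample version of their theorem that is explicit in all parameters. With noise, gap and mixing constants bounded, and after a burn-in $m\gtrsim H^2\log^2n$, the plug-in estimator is uniformly asymptotically normal if and only if $m/S\to\infty$. We then remove this barrier. An estimator that replays the data without replacement has the same asymptotic variance and a Berry–Esseen bound of order $H/\sqrt m$, free of the numbers of states and actions. It gives valid confidence intervals once $m\gg H^2\log n$, even when optimal actions are tied. No estimator has this normal limit uniformly when $m=O(H^2)$.

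## 1. Introduction

An agent observes $n$ transitions of an unknown discounted Markov decision process (MDP), solves the fitted model, and wants error bars for the resulting Q-values. Theorem 1 of Zhu, Dong and Lam (2019) provides them. If the optimal policy is unique and the data form an irreducible Markov chain, the plug-in estimator satisfies $\sqrt n(\hat Q_n-Q)\Rightarrow\mathcal N(0,\Sigma)$ with an explicit $\Sigma$. The MDP is fixed in this limit, and the authors note that the sample size at which it becomes accurate often has to be found by experiment.

In this paper, we identify that sample size. Let $w$ be the long-run visit frequencies, and put $m=n\min_xw_x$. Our upper bounds are explicit in three further constants, which measure the noise, the action gaps and the mixing of the exploration policy. When these are bounded, the results for a Q-value, a difference of Q-values or an expected optimal value are as follows.

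1. The plug-in estimator is asymptotically normal if $m/S\to\infty$ and $m\ge CH^2\log^2n$. The first condition is necessary, because the bias can be of order $\sqrt{S/m}$ standard errors.
2. A replay estimator is asymptotically normal, with the same variance, if $m/(H^2\log n)\to\infty$. It does not need a unique optimal policy.
3. If $m\to\infty$ and $m=O(H^2)$, no estimator has this limit uniformly.

With $A$ actions and balanced exploration, plug-in inference therefore needs $n\gg S^2A$ in the worst case. Replay needs only $n\gg SAH^2\log n$, which is optimal up to the logarithm.

Our work follows several extensions of the original theorem. Su et al. (2025) allow history-dependent exploration in a fixed MDP, and Li et al. (2023) prove the efficiency of averaged Q-learning. For averaged asynchronous Q-learning, Rubtsov et al. (2026) obtain the Gaussian approximation rate $n^{-1/6}$ over rectangles. Liu (2026) obtains the sharp Wasserstein rate $n^{-1/4}$ and leaves the optimal dependence on dimension, discounting and exploration open. Those bounds concern a different estimator and the whole Q-vector. We treat linear functionals, for which we can match upper and lower bounds in the problem parameters.

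Growing dimension has also been studied. Shi et al. (2022) prove normality with $o(\sqrt n/\log n)$ basis functions, which in the tabular case requires more than $S^2$ observations. Yin and Wang (2020) obtain efficient finite-sample risk bounds for finite-horizon models with a separate transition matrix at each step. In such models a trajectory never uses an estimated row twice, and this reuse is the source of the bias studied here. Mannor et al. (2007) approximate that bias in a fixed model. Its accumulation over states parallels the incidental-parameter bias in dynamic panels (Hahn and Kuersteiner 2002).

The ingredients of our estimator have precedents. Fonteneau et al. (2010) and Mandel et al. (2016) simulate trajectories that use each logged transition at most once. Grünewälder and Obermayer (2011) obtain an optimal unbiased value estimator by Rao–Blackwellization. U-statistics are used for higher-order bias removal by Robins et al. (2008) and, in policy evaluation, by Shi et al. (2021). Choosing a policy on separate data is a known remedy for ties (Luedtke and van der Laan 2016, Shi et al. 2022), and Lu et al. (2026) give a smoothing alternative. To our knowledge, the thresholds and the dimension-free Berry–Esseen bound are new.

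Section 2 sets up the problem. Section 3 treats the plug-in estimator. Section 4 treats the replay estimator and the lower bound for all estimators. Section 5 concludes. The proofs are in the appendices.

### 1.1. Notations

We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, $e_x$ for a unit vector, and $|\cdot|_q$ for the $\ell^q$ norm. The letter $C$ denotes absolute constants. For a random variable $Y$, let
$$\operatorname{dist}(Y)=\sup_f|\mathbb Ef(Y)-\mathbb Ef(Z)|,$$
where $f$ and its first three derivatives are bounded by one. Then $\operatorname{dist}(Y_n)\to0$ if and only if $Y_n\Rightarrow\mathcal N(0,1)$.

## 2. Problem Setup

Consider an MDP with $S$ states, a set $\mathcal X$ of $N$ state-action pairs, and discount factor $\gamma\in(0,1)$. Let $Q$ be its optimal Q-values and $V^*(s)=\max_aQ(s,a)$.

At each time $t\le n$, a pair $x_t$ is chosen using the past and independent randomness. This covers single trajectories, adaptive exploration and simulators. Following Billingsley (1961), we let the $i$-th visit to $x$ reveal the reward and next state $(R_{x,i},S'_{x,i})$. The entries of this array are independent, and their law depends only on $x$. We write $\hat n_x$ for the number of visits to $x$. The plug-in estimator $\hat Q_n$ is the optimal Q-value of the empirical MDP, with unvisited pairs initialized arbitrarily.

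The Bellman noise is
$$\delta_{x,i}=R_{x,i}+\gamma V^*(S'_{x,i})-Q(x).$$
It has mean zero, and we denote its variance by $\sigma_x^2$.

**Assumption 1.** *For some $B>0$, either (a) $|\delta_{x,i}|\le B$ almost surely for all $x$, or (b) $H\sigma_x^2\le B^2$ for all $x$.*

Every MDP with finite reward variances satisfies (b) for some $B$. The next two assumptions are those of Zhu, Dong and Lam, and we impose them only where stated.

**Assumption 2.** *Every state has a unique optimal action.*

**Assumption 3.** *The data are one trajectory of a stationary policy, and the chain $(x_t)$ is irreducible with stationary distribution $w$.*

Let $\Delta$ be the smallest positive value of $V^*(s)-Q(s,a)$, with $\Delta=\infty$ if there is none. Let $T_x\ge0$ be the hitting time of $x$ under Assumption 3. Define
$$\Gamma=\max\{1,B/\Delta\},\qquad \tau=\max\Big\{1,\ \max_{x,y}w_x\mathbb E_yT_x\Big\}.$$
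The constant $\tau$ plays the role of a mixing time and is finite for periodic chains too.

Fix a deterministic optimal policy $a^*$. Put $X_{x,i}=(S'_{x,i},a^*(S'_{x,i}))$, let $P(x,\cdot)$ be its law, and let $G=(I-\gamma P)^{-1}$. Our target is $u^TQ$ for a vector $u\neq0$, and we set $d=G^Tu$. Given positive nominal counts $n_x$, define
$$m=\min_xn_x,\quad \lambda=\frac H{\sqrt m},\quad \|v\|^2=\sum_x\frac{v(x)^2}{n_x},\quad \mathrm{se}^2=\sum_x\frac{d(x)^2\sigma_x^2}{n_x}.\tag{1}$$
For $n_x=nw_x$ we have $\mathrm{se}^2=u^T\Sigma u/n$, where $\Sigma=G\operatorname{diag}(\sigma_x^2/w_x)G^T$ is the covariance matrix of Zhu, Dong and Lam.

When $\mathrm{se}>0$, put
$$K=\frac{B\|d\|}{\mathrm{se}},\qquad g_{x,i}=\frac{d(x)\delta_{x,i}}{n_x\,\mathrm{se}},\qquad \ell=\sum_xn_x\,\mathbb E\min\{g_{x,1}^2,|g_{x,1}|^3\}.$$
For every $u$ we have $1\le K\le B/\min_x\sigma_x$. Under Assumption 1(a), $|g_{x,i}|\le K/\sqrt m$, and so $\ell\le K/\sqrt m$.

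## 3. Quantifying the Errors of the Plug-in Estimator

We first give a bound for arbitrary sampling rules and specialize it to Markov exploration. We then show that its requirement on the number of states cannot be weakened.

### 3.1. Normal Approximation under Sufficient Exploration

Let $J$ consist of the pairs $(s,a^*(s))$ and the support of $u$, and let $p=|J|$. For a Q-value, a difference of two Q-values, or the value $\chi^*=\sum_s\rho(s)V^*(s)$ of an initial distribution $\rho$, we have $p\le S+2$.

For $\eta\in[0,1/8]$, let $\mathcal E$ be the event that, for all $x$,
$$\Big|\frac{\hat n_x}{n_x}-1\Big|\le\eta\qquad\text{and}\qquad\max_{k\le2n_x}\Big|\sum_{i\le k}\delta_{x,i}\Big|\le\frac{n_xB}{3H\Gamma}.$$
Define
$$\omega^2=\sum_{x\in J}\mathbb E\Big[\Big(\frac{\hat n_x}{n_x}-1\Big)^2\mathbf 1_{\mathcal E}\Big],\qquad \beta=\sqrt{\frac pm}+\omega+\lambda(1+p\eta^2).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\Lambda=\sum_x\frac{d(x)}{n_x}\sum_{i\le\hat n_x}\delta_{x,i}$. For every sampling rule,*
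$$\mathbb E\min\Big\{1,\frac{|u^T(\hat Q_n-Q)-\Lambda|}{B\|d\|}\Big\}\le C\beta+\mathbb P(\mathcal E^c).\tag{2}$$
*If $\mathrm{se}>0$, then*
$$\operatorname{dist}\Big(\frac{u^T(\hat Q_n-Q)}{\mathrm{se}}\Big)\le C\big\{K\beta+\eta+\ell+\mathbb P(\mathcal E^c)\big\}.\tag{3}$$

Theorem 1 contains the central limit theorem of Zhu, Dong and Lam. Fix the MDP, suppose $\hat n_x/n\to w_x>0$ in probability, take $n_x=nw_x$, and let $\eta\to0$ slowly. Then $\beta\to0$, $\mathbb P(\mathcal E^c)\to0$ by Kolmogorov's inequality, and $\ell\to0$ by dominated convergence. Directions with $\mathrm{se}=0$ are covered by (2), and the Cramér–Wold device gives the joint limit.

To let the MDP vary with $n$, we need explicit control of the counts.

**Lemma 1.** *For a finite irreducible chain with any initial distribution and $0<\eta\le2$,*
$$\mathbb P(|\hat n_x-nw_x|>\eta nw_x)\le6\exp\{-\eta^2nw_x/(8\tau)\}.$$

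**Corollary 1.** *Suppose Assumptions 1(a), 2 and 3 hold, $n_x=nw_x$, and $\mathrm{se}>0$. If $m\ge72H^2(\Gamma^2+\log n)\log n$, then*
$$\operatorname{dist}\Big(\frac{\sqrt n\,u^T(\hat Q_n-Q)}{\sqrt{u^T\Sigma u}}\Big)\le CK\sqrt{\frac{H^2+\tau(p+\log n)}m}.$$

The horizon and the number of states enter additively. A direct norm bound on the remainder of the delta method gives the product $H^2S$ instead. To separate them, we move from the true transition matrix to the empirical one by one observation at a time, staying among stochastic matrices. Along this path, the martingale part of the remainder depends on $H$ and the drift depends on $S$.

### 3.2. Necessity of the Threshold

**Theorem 2.** *For every even $S$ and $\gamma\in[3/4,1)$, there is a two-action MDP, explored by the uniform policy, with the following properties. Assumptions 1(a), 2 and 3 hold with $\Gamma=1$, $\tau\le C$ and $\min_xw_x=1/(4S)$. The value $\chi^*$ of the uniform initial distribution has $K=1$. If $S\to\infty$ and $m=n/(4S)$ satisfies $m/\log S\to\infty$, then the plug-in estimate obeys*
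$$\frac{\hat\chi_n^*-\chi^*}{\mathrm{se}}=Z_n-\Big(\gamma-\frac12+o_P(1)\Big)\sqrt{\frac S{24m}},\qquad Z_n\Rightarrow\mathcal N(0,1).$$
*Here $\gamma$ may vary with $n$.*

Consider MDPs with bounded $K,\Gamma,\tau$ that meet the burn-in condition of Corollary 1. The central limit theorem for $\chi^*$ holds along all such sequences if $m/S\to\infty$, and it can fail otherwise. If $m/S\to0$ in Theorem 2, the coverage of $\hat\chi_n^*\pm z\,\mathrm{se}$ tends to zero for every fixed $z$. This happens although the optimal policy is correctly identified with probability tending to one.

## 4. Inference for Large State and Action Spaces

The plug-in estimator is the expected return of a trajectory that draws logged transitions with replacement. In this section, we draw them without replacement.

### 4.1. The Replay Estimator

Fix integer quotas $n_x$ with $\sum_xn_x\le n$, and keep the first $n_x$ observations of each pair. For now $a^*$ is a given optimal policy. Section 4.2 chooses both the quotas and the policy from data.

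A *replay* of length $T$ starts at a pair $x$. At each step it draws uniformly an observation of the current pair that it has not yet used. It collects that observation's reward and moves to its next pair $X_{x,i}$. Define
$$\tilde Q(x)=\mathbb E\Big[\sum_{t<T}\gamma^t\,(\text{reward at step }t)\ \Big|\ \text{data}\Big].$$
Let $\bar R^2=\max_x\mathbb ER_{x,1}^2$.

**Theorem 3.** *Suppose Assumption 1 holds. Let $L\ge\max\{1,\log(n\bar R/B)\}$ and $T=\lceil2HL\rceil$, and suppose $m\ge3000H^2L$. Then*
$$\Big\|u^T(\tilde Q-Q)-\sum_x\frac{d(x)}{n_x}\sum_{i\le n_x}\delta_{x,i}\Big\|_{L^2}\le C\lambda B\|d\|.\tag{4}$$
*If $\mathrm{se}>0$, then*
$$\sup_z\Big|\mathbb P\Big(\frac{u^T(\tilde Q-Q)}{\mathrm{se}}\le z\Big)-\Phi(z)\Big|\le C(\ell+K\lambda).\tag{5}$$
*Under Assumption 1(a), the right side of (5) is at most $CKH/\sqrt m$.*

Theorem 3 allows $m$ to be much smaller than $S$, so most possible transitions may never be observed.

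The estimator can be computed by simulation. Start a replay at $x$ with probability $|u(x)|/|u|_1$, and multiply its return by $|u|_1\operatorname{sign}u(x)$. The result has conditional mean $u^T\tilde Q$ and second moment at most $(|u|_1H\bar R)^2$. Also
$$|u|_1\le2|d|_1\le2\sqrt n\,\|d\|.\tag{6}$$
Averaging $M\gg n(KH\bar R/B)^2$ replays therefore adds an error of $o_P(\mathrm{se})$.

### 4.2. Confidence Intervals from One Trajectory

Choose $\theta\in(0,1/8]$ with $\theta n$ an integer.

**Algorithm 1.**

1. From the first $\theta n$ observations, compute the counts $\hat n_x^0$, the plug-in value function $\hat V^0$ and a greedy policy.
2. Set $n_x=\lfloor(1-4\theta)\hat n_x^0/\theta\rfloor$. From the remaining data, keep the first $n_x$ observations of each $x$.
3. Compute $\tilde Q$ under the greedy policy with $T=\lceil4H\log n\rceil$. Let $\tilde d(y)$ be the value of $u^T\tilde Q$ when the reward at each $x$ is replaced by $\mathbf 1(x=y)$.
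4. Let $\hat\sigma_x^2$ be the empirical variance of $R_{x,i}+\gamma\hat V^0(S'_{x,i})$ over the kept observations. Return $u^T\tilde Q$ and $\widehat{\mathrm{se}}^2=\sum_x\tilde d(x)^2\hat\sigma_x^2/n_x$.

The output is arbitrary if a quota is unfilled or smaller than $T$.

In the next result $m=n\min_xw_x$, and $K^*<\infty$ is the largest value of $K$ over deterministic optimal policies, computed with the counts $nw_x$. The quantities $\mathrm{se}$ and $\Sigma$ refer to the policy selected in Step 1, and $\mathrm{se}$ uses the quotas of Step 2.

**Corollary 2.** *Suppose Assumptions 1(a) and 3 hold and $\bar R\le nB$. There is an absolute constant $C_0$ such that, if $\theta^3m\ge C_0(H^2\Gamma^2+\tau)\log n$, then*
$$\sup_z\big|\mathbb P\big(u^T(\tilde Q-Q)\le z\,\mathrm{se}\big)-\Phi(z)\big|\le CK^*H/\sqrt m.$$
*Along any sequence of problems with $K^*$ bounded, $\theta\to0$ and $\theta^3m/\{(H^2\Gamma^2+\tau)\log n\}\to\infty$,*
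$$\frac{u^T(\tilde Q-Q)}{\widehat{\mathrm{se}}}\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad\frac{n\,\widehat{\mathrm{se}}^2}{u^T\Sigma u}\to1\ \text{in probability}.$$

A suitable $\theta$ exists whenever $m\gg(H^2\Gamma^2+\tau)\log n$. Assumption 2 is not needed. When it does hold, the intervals have asymptotically the length prescribed by Zhu, Dong and Lam.

### 4.3. Necessity of the Horizon Condition

**Theorem 4.** *Let $S\ge4$ and $\gamma$ vary with $n$ so that $m=n/(4S)\to\infty$ and $m=O(H^2)$. There are families $\mathfrak M_n$ of two-action MDPs, explored by the uniform policy, with the following properties. Assumptions 1(a), 2 and 3 hold with $B=3$ and $\min_xw_x=1/(4S)$. For the target $\psi=V^*(1)-V^*(2)$, the quantities $K,\Gamma,\tau,\bar R$ are bounded by an absolute constant. No estimator $\hat\psi_n$ satisfies $(\hat\psi_n-\psi)/\mathrm{se}\Rightarrow\mathcal N(0,1)$ along every sequence from these families.*

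Thus, for bounded $K,\Gamma,\tau$, the sample size in Corollary 2 is optimal up to the factor $\log n$.

## 5. Concluding Remarks

We have found two thresholds for normal inference on Q-values. The requirement $m\gg S$ belongs to the plug-in estimator and disappears when observations are not reused. The requirement $m\gg H^2$ applies to every estimator.

Several limitations remain. First, a logarithm separates our upper and lower bounds in $H$, and we do not claim that the dependence on $K$, $\Gamma$ or $\tau$ is optimal. Second, Corollary 2 allows exact ties but needs enough data to resolve the positive gaps. Lastly, our bounds concern one linear functional at a time, and the plug-in bound uses smooth test functions. Simultaneous bands with the same sample requirement would be a natural next step.

## Appendix A. Proofs of the Results in Section 3

### A.1. Proof of Theorem 1

We may assume $\beta\le1/32$, since otherwise both claims are trivial. Then $\lambda\le1/32$ and $p\le m$. Note that $\sigma_x\le B$ in both cases of Assumption 1.

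**Step 1: reduction to the optimal policy.** Let $\hat\varepsilon(x)=\hat n_x^{-1}\sum_{i\le\hat n_x}\delta_{x,i}$ be the empirical Bellman residual of $Q$. On $\mathcal E$, contraction gives
$$|\hat Q_n-Q|_\infty\le H|\hat\varepsilon|_\infty\le\frac{8B}{21\Gamma}<\frac\Delta2.$$
So $a^*$ is greedy for $\hat Q_n$. Let $\hat P$ be the empirical version of $P$, and put $Y=(I-\gamma P)(\hat Q_n-Q)$. On $\mathcal E$,
$$Y=\hat\varepsilon+\gamma(\hat P-P)GY,\qquad u^T(\hat Q_n-Q)=d^TY.\tag{7}$$
All transitions of $P$ and $\hat P$ end in $J$, and $d$ is supported on $J$. We therefore restrict all vectors and matrices to $J$.

**Step 2: interpolation.** Put $c_x=(1+\eta)n_x$. In this proof we use the dual norms
$$\|v\|^2=\sum_xv(x)^2/c_x,\qquad\|v\|_*^2=\sum_xc_xv(x)^2.$$
The first differs from the norm in (1) by a bounded factor. For a random vector, $\|v\|_{L^2}^2=\mathbb E\|v\|^2$.

Call time $t$ *counted* if it is the $i$-th visit to some $x\in J$ with $i\le c_x$. At such a time write $\delta=\delta_{x,i}$, $X=X_{x,i}$ and $\xi=e_X-P(x,\cdot)^T$. Starting from $P_0=P$ and $\varepsilon_0=0$, set
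$$P_t=P_{t-1}+e_x\xi^T/c_x,\qquad\varepsilon_t=\varepsilon_{t-1}+e_x\delta/c_x$$
at counted times, and make no change at other times. Each row of $P_t$ is a mixture of a true row and an empirical row, so $P_t$ is stochastic. Define
$$G_t=(I-\gamma P_t)^{-1},\qquad U_t=(I-\gamma P)G_t,\qquad q_t=G_t\varepsilon_t.$$
For a deterministic vector $v$, let $v_t=U_t^Tv$.

At a counted time, put $a=\gamma G_{t-1}^T\xi$, $b=a(x)/c_x$ and $\phi=\gamma\xi^Tq_{t-1}$. The rows of $G_{t-1}$ are nonnegative and sum to $H$. Hence $\|a\|\le2\lambda$ and $|b|\le H/m\le\lambda$. The Sherman–Morrison formula gives $G_t=G_{t-1}+G_{t-1}e_xa^T/\{c_x(1-b)\}$, and so
$$v_t-v_{t-1}=\frac{v_{t-1}(x)\,a}{c_x(1-b)},\qquad v_t^T\varepsilon_t-v_{t-1}^T\varepsilon_{t-1}=\frac{v_{t-1}(x)(\delta+\phi)}{c_x(1-b)}.\tag{8}$$

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ observations and $x_t$. Under it, $a$, $\delta$ and $\phi$ have mean zero. Put $h_t(x)=\max_{j\le t}|U_j(x,x)|\ge1$.

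The strong Markov property gives $G_{t-1}(y,x)\le G_{t-1}(x,x)$ for all $y$. Thus $W=G_{t-1}(x,x)-\gamma G_{t-1}(X,x)$ lies in $[0,H]$. Its conditional mean is $U_{t-1}(x,x)$, and $a(x)=\mathbb E_{t-1}W-W$. Consequently,
$$\mathbb E_{t-1}|a(x)|\le2h_{t-1}(x),\qquad\mathbb E_{t-1}|a(x)\delta|\le2Bh_{t-1}(x).\tag{9}$$
Under Assumption 1(a), the second bound follows from the first. Under 1(b), it follows from $\mathbb E_{t-1}W^2\le Hh_{t-1}(x)$ and Cauchy–Schwarz.

Let $\kappa$ be the first time $t\le n$ at which
$$\sum_xh_t(x)^2/c_x>1\qquad\text{or}\qquad|\varepsilon_t|_\infty>B/H,\tag{10}$$
with $\kappa=n$ if there is none. Neither condition holds at time zero, and the second never holds on $\mathcal E$. For $1\le t\le\kappa$ we have $|q_{t-1}|_\infty\le B$ and $|\phi|\le2B$.

**Step 3: stability of $U_t$.** Let $D_v(x)=\max_{t\le\kappa}|v_t(x)-v(x)|$ and $\bar v=|v|+D_v$. Split the stopped process $v_t-v$ into its martingale part and its drift.

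By (8), an increment at $x$ has squared norm at most $16\lambda^2\bar v(x)^2/c_x^2$. There are at most $c_x$ such increments. Doob's inequality, applied in each coordinate, bounds the martingale contribution to $\|D_v\|_{L^2}$ by $8\lambda\|\bar v\|_{L^2}$.

Since $\mathbb E_{t-1}[a/(1-b)]=\mathbb E_{t-1}[ab/(1-b)]$, the bound (9) shows that a drift increment has norm at most $8\lambda\bar v(x)h_{\kappa-1}(x)/c_x^2$. By Cauchy–Schwarz and (10), these norms sum to at most $8\lambda\|\bar v\|$.

Hence $\|D_v\|_{L^2}\le16\lambda(\|v\|+\|D_v\|_{L^2})$. The left side is finite and $16\lambda\le1/2$, so
$$\|D_v\|_{L^2}\le32\lambda\|v\|.\tag{11}$$
Taking $v=e_x$ gives $\mathbb Eh_\kappa(x)^2\le(1+32\lambda)^2\le4$. By Markov's inequality, the first condition in (10) holds at time $\kappa$ with probability at most $4p/m$.

**Step 4: the nonlinear remainder.** Let $r_t(v)=(v_t-v)^T\varepsilon_t$. By (8), its increment at a counted time is
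$$\frac1{c_x}\Big\{(v_{t-1}(x)-v(x))(\delta+\phi)+v(x)\phi+v_{t-1}(x)(\delta+\phi)\frac b{1-b}\Big\}.$$
Only the last term has a nonzero conditional mean. By (9), the absolute drift increments up to $\kappa$ sum to at most
$$12B\sum_x\frac{\bar v(x)h_{\kappa-1}(x)}{c_x}\le12B\Big(\sum_x\frac{|v(x)|h_\kappa(x)}{c_x}+\|D_v\|\Big).$$
For $t\le\kappa$, the conditional second moment of the increment is at most
$$\frac C{c_x^2}\Big\{B^2D_v(x)^2+v(x)^2\sum_yP(x,y)q_{t-1}(y)^2+B^2\lambda^2\bar v(x)^2\Big\}.$$
Put $M^2=\max_y\mathbb E\max_{t<\kappa}q_t(y)^2$, so that $M\le B$. Doob's inequality and (11) give
$$\Big\|\max_{t\le\kappa}|r_t(v)|\Big\|_{L^2}\le C(B\lambda+M)\|v\|+CB\sum_x\frac{|v(x)|}{c_x}.\tag{12}$$

We now improve the bound on $M$. For $v=G^Te_y$ we have $q_t(y)=v^T\varepsilon_t+r_t(v)$, with $\|v\|\le\lambda$ and $\sum_x|v(x)|/c_x\le\lambda$. The martingale $v^T\varepsilon_t$ has $L^2$ norm at most $B\|v\|$. Doob's inequality and (12), used with $M\le B$, therefore give $M\le CB\lambda$. Substituting this into (12) yields, for every $v$,
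$$\|r_\kappa(v)\|_{L^2}\le CB\Big(\lambda\|v\|+\sum_x\frac{|v(x)|}{c_x}\Big).\tag{13}$$

**Step 5: the actual counts.** Write $\varepsilon=\varepsilon_\kappa$, $\Xi=U_\kappa-I$ and $F^2=\sum_xc_x\|\Xi^Te_x\|^2$. Then $\|\Xi y\|_*\le F\|y\|_*$ for all $y$. We have $\mathbb E\varepsilon(x)^2\le B^2/c_x$. Together with (11) and (13) for $v=e_x$, this gives
$$\mathbb E\|\varepsilon\|_*^2\le B^2p,\qquad\mathbb EF^2\le C\lambda^2p,\qquad\mathbb E\|\Xi\varepsilon\|_*^2\le CB^2\lambda^2p.\tag{14}$$

Let $\mathcal G$ be the part of $\mathcal E$ on which (10) never occurs and $\eta F\le1/8$. Then
$$\mathbb P(\mathcal G^c)\le\mathbb P(\mathcal E^c)+4p/m+C\lambda\eta\sqrt p\le\mathbb P(\mathcal E^c)+C\beta.\tag{15}$$
On $\mathcal G$, we have $\kappa=n$ and every visit to $J$ is counted. The matrix $\Theta=\operatorname{diag}(1-\hat n_x/c_x)$ has entries in $[0,2\eta]$. Moreover, $P_n-P=(I-\Theta)(\hat P-P)$ and $\varepsilon=(I-\Theta)\hat\varepsilon$.

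Multiply (7) by $I-\Theta$ and use $U_n^{-1}=I-\gamma(P_n-P)G$. This gives
$$Y=(I+\Xi)(\varepsilon+\Theta Y).$$
Since $2\eta(1+F)\le1/2$, it follows that $\|Y\|_*\le2\|\varepsilon\|_*+2\|\Xi\varepsilon\|_*$. Hence $\mathbb E[\|Y\|_*^2\mathbf 1_{\mathcal G}]\le CB^2p$. Rearranging the same identity,
$$d^T(Y-\hat\varepsilon)=r_\kappa(d)+(\Xi^Td)^T\Theta Y+d^T\Theta(I-\Theta)^{-1}(\Xi\varepsilon+\Xi\Theta Y).$$
By (11), (13), (14) and Cauchy–Schwarz, the $L^1$ norms of these three terms on $\mathcal G$ are at most $CB\|d\|$ times
$$\lambda+\sqrt{p/m},\qquad\lambda\eta\sqrt p,\qquad\lambda\eta\sqrt p+\lambda\eta^2p,$$
respectively. Finally, on $\mathcal G$,
$$|d^T\hat\varepsilon-\Lambda|\le C\sum_x|d(x)|\,|\varepsilon(x)|\,|\hat n_x/n_x-1|,$$
which has $L^1$ norm at most $CB\|d\|\omega$ there. Altogether,
$$\mathbb E\big[|u^T(\hat Q_n-Q)-\Lambda|\mathbf 1_{\mathcal G}\big]\le CB\|d\|\beta.\tag{16}$$
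With (15), this proves (2).

**Step 6: the linear term.** Let $W_0=\sum_x\sum_{i\le\min(\hat n_x,c_x)}g_{x,i}$, which equals $\Lambda/\mathrm{se}$ on $\mathcal E$. Let $W_1=\sum_x\sum_{i\le c_x}g_{x,i}$. Given the data, the unused array entries are independent with their original laws. So $W_1-W_0$ has conditional mean zero. Since $\sum_xn_x\mathbb Eg_{x,1}^2=1$,
$$\mathbb E(W_1-W_0)^2\le2\eta+2\mathbb P(\mathcal E^c).$$
Taylor's formula gives $|\mathbb Ef(W_1)-\mathbb Ef(W_0)|\le\eta+\mathbb P(\mathcal E^c)$ for every test function $f$.

The summands of $W_1$ are independent, each has variance at most $1/m$, and their total variance lies in $[1-1/m,1+\eta]$. Replace them one at a time by Gaussians of equal variance, as in Lindeberg's proof. This gives $\operatorname{dist}(W_1)\le C(\ell+m^{-1/2}+\eta)$. Combining these bounds with (15) and (16) proves (3). ∎

### A.2. Proof of Lemma 1

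Let $\Pi$ be the transition matrix and $h(y)=w_x\mathbb E_yT_x\in[0,\tau]$. First-step analysis and Kac's formula give $\Pi h-h=\mathbf 1_x-w_x$. For $|\theta|\le1/(2\tau)$, the function $f=1+\theta h$ lies in $[1/2,3/2]$ and has $f(x)=1$. Therefore
$$\log\frac f{\Pi f}\ge-\frac{\theta(\mathbf 1_x-w_x)}f\ge-\theta(\mathbf 1_x-w_x)-2\theta^2\tau w_x.$$
The process $f(x_{k+1})\prod_{t\le k}f(x_t)/\Pi f(x_t)$ is a martingale. Hence
$$\mathbb E\exp\{-\theta(\hat n_x-nw_x)\}\le3\exp(2\theta^2\tau nw_x).$$
Apply Markov's inequality with $\theta=\pm\eta/(4\tau)$. ∎

### A.3. Proof of Corollary 1

Take $\eta^2=16\tau\log n/m$. We may assume $\eta\le1/8$ and $p\tau\le m$, since otherwise the claim is trivial. Then $N\le n$.

By Lemma 1, the count condition in $\mathcal E$ fails with probability at most $6/n$. By Hoeffding's maximal inequality, the noise condition fails with probability at most $2N\exp\{-m/(36H^2\Gamma^2)\}\le2/n$. Integrating the tail in Lemma 1 gives $\omega^2\le48p\tau/m$. Since $\lambda\log n\le1$, we also have $\lambda p\eta^2\le16p\tau/m$. Substitute these bounds and $\ell\le K/\sqrt m$ into (3). ∎

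### A.4. Proof of Theorem 2

**The MDP.** Let $k=S/2$. The states are $(i,z)$, with block $i\le k$ and sign $z=\pm1$. The action *stay* earns $z$ and moves to $(i,+1)$ or $(i,-1)$ with equal probability. The action *move* earns $-3H$ and moves to $(j,+1)$ with $j$ uniform. The trajectory starts at $(1,+1)$.

Staying is optimal with gap at least one, and $V^*(i,z)=z$. The Bellman noise is $\pm\gamma$ under stay and zero under move, so we take $B=\gamma$. Each pair with sign $+1$ has stationary probability $3/(8k)$, and each pair with sign $-1$ has $1/(8k)$. Every pair is reached from every other in a bounded number of steps with probability at least $1/(Ck)$, so $\tau\le C$.

The vector $d$ equals $H/(2k)$ on the stay pairs and vanishes elsewhere. Thus $\chi^*=0$, $K=1$ and $\mathrm{se}^2=H^2\gamma^2/(3mk)$.

**The estimate.** By Lemma 1, all pairs are visited with probability tending to one. Staying is then optimal in the empirical MDP too, because moving has value at most $-2H$. In block $i$, let $\alpha_\pm$ be the empirical mean of the next sign after staying at sign $\pm1$, or zero if there are no such data. Solving the two Bellman equations of each block gives
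$$\hat\chi_n^*=\frac Hk\sum_iF_i,\qquad F_i=\frac{\gamma(\alpha_++\alpha_-)/2}{1-\gamma(\alpha_+-\alpha_-)/2},\qquad|F_i|\le1.$$

Condition on all actions $a_t$ and blocks $i_t$. A sign $z_t$ is then $+1$ after a move and an independent fair sign after a stay. So the $F_i$ are conditionally independent. Let $I$ be the set of times $t\le n$ with $i_t=i$ and $a_t=$ stay. With probabilities now conditional, put
$$M_\pm=\sum_{t\in I}\mathbf 1(z_t=\pm1)z_{t+1},\qquad N_\pm=\sum_{t\in I}\mathbf 1(z_t=\pm1),$$
$$\nu_\pm=\mathbb EN_\pm,\qquad\nu_\pm'=\sum_{t:\,t,t+1\in I}\mathbb P(z_t=\pm1).$$
Then $\alpha_\pm=M_\pm/N_\pm$.

The chain $(i_t,a_{t-1},a_t,a_{t+1})$, with $a_0=$ move, has a uniform stationary law on $8k$ states and hitting times $O(k)$. By Lemma 1, with probability tending to one all its counts are $(1+o(1))m$. On that event, uniformly in $i$,
$$\nu_+\sim3m,\qquad\nu_-\sim m,\qquad\nu_\pm'\sim\nu_\pm/2.$$

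**The expansion.** Let $\zeta$ be the vector with the four entries $M_\pm/\nu_\pm$ and $N_\pm/\nu_\pm-1$. These are averages of bounded, centered, 1-dependent variables, so $\mathbb E|\zeta|_2^4=O(m^{-2})$. Uniformly in $\gamma$,
$$F_i=\frac\gamma2\sum_\pm\frac{M_\pm}{\nu_\pm}-\frac\gamma2\sum_\pm\frac{M_\pm(N_\pm-\nu_\pm)}{\nu_\pm^2}+\frac{\gamma^2}4\Big(\frac{M_+^2}{\nu_+^2}-\frac{M_-^2}{\nu_-^2}\Big)+O(|\zeta|_2^3).$$
Also, $F_i$ differs from the first term by $O(|\zeta|_2^2)$. Both statements follow from Taylor's formula when $|\zeta|_2\le1/4$, and from $|F_i|\le1$ otherwise.

Direct calculation gives
$$\mathbb EM_\pm=\mathbb EM_+M_-=0,\qquad\mathbb EM_\pm^2=\nu_\pm,\qquad\mathbb EM_\pm N_\pm=\pm\nu'_\pm/2.$$
The linear term therefore has mean zero, variance $(1+o(1))\gamma^2/(3m)$ and fourth moment $O(m^{-2})$. The rest of $F_i$ has variance $O(m^{-2})$ and mean
$$\sum_\pm\pm\Big(\frac{\gamma^2}{4\nu_\pm}-\frac{\gamma\nu'_\pm}{4\nu_\pm^2}\Big)+O(m^{-3/2})=-\frac{\gamma(\gamma-1/2+o(1))}{6m}.$$
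We have $\hat\chi_n^*/\mathrm{se}=\gamma^{-1}\sqrt{3m/k}\sum_iF_i$. Apply Lyapunov's theorem to the linear terms and Chebyshev's inequality to the rest. The resulting shift is $-(\gamma-1/2+o(1))\sqrt{k/(12m)}$, as claimed. ∎

## Appendix B. Proofs of the Results in Section 4

### B.1. Proof of Theorem 3

We compute the orthogonal decomposition of $u^T\tilde Q$ in the sense of Hoeffding (1948). Note that $T\le3HL\le m/2$.

**Step 1: a variance bound.** Given pairs $y_1,\dots,y_k$, let $\operatorname{Avg}$ denote the average over indices $i_j\le n_{y_j}$ for which the labels $(y_j,i_j)$ are distinct. Write $O_j$ for the observation with label $(y_j,i_j)$. For $1\le k\le m/2$, consider a statistic
$$\Psi=\sum_{y_1,\dots,y_k}c(y_1)\operatorname{Avg}\Big[\prod_{j<k}f_j(y_j,y_{j+1};O_j)\cdot f_k(y_k;O_k)\Big],\tag{17}$$
in which every $f_j$ has mean zero in its observation. Terms with different label sets are orthogonal, and each set has $k!$ orderings. Each average has at least $2^{-k}\prod_jn_{y_j}$ terms. Cauchy–Schwarz over the orderings therefore gives
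$$\mathbb E\Psi^2\le k!\,2^k\sum_{y_1,\dots,y_k}\frac{c(y_1)^2\prod_{j<k}\mathbb Ef_j(y_j,y_{j+1};O_j)^2\cdot\mathbb Ef_k(y_k;O_k)^2}{n_{y_1}\cdots n_{y_k}}.\tag{18}$$

**Step 2: expansion of the estimator.** Summing over the possible paths of a replay,
$$u^T\tilde Q=\sum_{t<T}\gamma^t\sum_{x_0,\dots,x_t}u(x_0)\operatorname{Avg}\Big[\prod_{j<t}\mathbf 1(X_{x_j,i_j}=x_{j+1})\cdot R_{x_t,i_t}\Big].$$
Write each of the $t+1$ factors as its mean plus a centered part, and expand. A uniform tuple of distinct labels remains uniform when restricted to some of its positions. Hence each choice of $k\ge1$ centered factors contributes $\gamma^t$ times a statistic of the form (17).

To describe this statistic, let $\mu$ be the vector of mean rewards. For an observation $(R,X)$ at $y$, let $\xi=e_X-P(y,\cdot)^T$. Then $c^T=u^TP^{t_0}$ and $f_j=\xi^TP^{t_j}e_{y_{j+1}}$ for $j<k$. The last factor $f_k$ is either $R-\mu(y_k)$ or $\xi^TP^{t_k}\mu$. The exponents $t_j$ count the uncentered transition factors before, between and after the centered ones.

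Let $A_{t,k}$ be the sum of these $\binom{t+1}k$ contributions, and put $A_{t,0}=\gamma^tu^TP^t\mu$. For $k\le m/2$, the same formulas define $A_{t,k}$ for every $t\ge0$. We have $|c|_2\le|u|_1$, $\sum_{y_{j+1}}\mathbb Ef_j^2\le1$ and $\mathbb Ef_k^2\le\bar R^2$. So (18) gives
$$\|A_{t,k}\|_{L^2}\le|u|_1\bar R\,\gamma^t\binom{t+1}k\sqrt{k!}\,(2/m)^{k/2},\tag{19}$$
and this also holds for $k=0$.

Let $A_k=\sum_{t\ge0}A_{t,k}$. Then $A_0=u^TQ$. For $k\ge1$, summing the geometric series in each $t_j$ shows that $A_k$ has the form (17) with
$$c=d,\qquad f_j=\gamma\xi^TGe_{y_{j+1}},\qquad f_k=R-\mu(y_k)+\gamma\xi^TQ=\delta.$$
In particular, $A_1$ is the linear term in (4). Every row of $G$ has Euclidean norm at most $H$, so
$$\sum_y\mathbb E(\gamma\xi^TGe_y)^2/n_y\le\lambda^2.\tag{20}$$
Using this in (18),
$$\mathbb EA_k^2\le k!\,2^k\lambda^{2(k-1)}B^2\|d\|^2.\tag{21}$$

**Step 3: truncation.** Put $\epsilon=H|u|_1\bar Re^{-L}$. We have $\gamma^{T/2}\le e^{-L}$ and $1-\sqrt\gamma\ge1/(2H)$. Therefore $\sum_{t\ge T}\gamma^t\binom{t+1}k\le e^{-L}(2H)^{k+1}$. For $0\le k\le L$, (19) gives
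$$\Big\|\sum_{t\ge T}A_{t,k}\Big\|_{L^2}\le2\epsilon(8k\lambda^2)^{k/2}\le2\epsilon e^{-k}.\tag{22}$$
For $L<k\le T$, use $\sum_{t<T}\gamma^t\binom{t+1}k\le HT^k/k!$ and $k!\ge(k/e)^k$. Since $2eT^2/(mk)\le18e/3000\le e^{-4}$,
$$\Big\|\sum_{t<T}A_{t,k}\Big\|_{L^2}\le H|u|_1\bar R\Big(\frac{2eT^2}{mk}\Big)^{k/2}\le\epsilon e^{-k}.\tag{23}$$

Let $\Omega=u^T(\tilde Q-Q)-A_1$, and let $\Omega_k$ be its Hoeffding component of order $k$. For $k\le L$, this component is $\mathbf 1(k\ge2)A_k-\sum_{t\ge T}A_{t,k}$. For $L<k\le T$, it is $\sum_{t<T}A_{t,k}$.

Because $L\lambda^2\le1/3000$, the bounds (21) decrease geometrically over $2\le k\le L$. By (6) and the choice of $L$, we have $\epsilon\le2\lambda B\|d\|$. Thus
$$\sum_k(k+1)\,\mathbb E\Omega_k^2\le C\lambda^2B^2\|d\|^2,\tag{24}$$
which implies (4).

**Step 4: the Berry–Esseen bound.** We use Theorem 2.1 of Chen and Shao (2007). Let $O_j$ be independent, and let $W=\sum_jg_j(O_j)$ have centered summands and variance one. Let $D$ be a function of all the $O_j$, and let $D_j$ be a function of all but $O_j$. Then
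$$\sup_z|\mathbb P(W+D\le z)-\Phi(z)|\le6.1\sum_j\mathbb E\min\{g_j^2,|g_j|^3\}+\mathbb E|WD|+\sum_j\mathbb E|g_j(D-D_j)|.$$
Take $W=A_1/\mathrm{se}$ and $D=\Omega/\mathrm{se}$. Let $D_j$ be the conditional mean of $D$ given all observations but the $j$-th. Orthogonality gives $\sum_j\mathbb E(D-D_j)^2=\sum_kk\,\mathbb E\Omega_k^2/\mathrm{se}^2$. By Cauchy–Schwarz and (24), the last two terms are at most $CK\lambda$. This proves (5). ∎

### B.2. Proof of Corollary 2

Apply Lemma 1 with $\eta=\theta$ to both parts of the trajectory. With probability at least $1-C/n$, all quotas are filled and
$$(1-6\theta)nw_x\le n_x\le(1-3\theta)nw_x\quad\text{for all }x.\tag{25}$$
Hoeffding's maximal inequality and the contraction bound in Step 1 of Appendix A.1 control the first-stage estimate $\hat Q^0$. With probability at least $1-C/n$,
$$|\hat Q^0-Q|_\infty\le CHB\sqrt{\log n/(\theta m)}<\Delta/2,\tag{26}$$
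provided $C_0$ is large. The greedy policy is then optimal.

Condition on a first stage satisfying (25) and (26), and generate the second stage from a fresh array. Theorem 3, with $L=2\log n$, applies to the estimator built from the first $n_x$ entries of this array. That estimator equals the output whenever the quotas are filled. By (25), the smallest quota is at least $m/4$ and $K\le2K^*$. This proves the first claim.

For the second claim, (25) gives $n\,\mathrm{se}^2/u^T\Sigma u\to1$. It remains to show $\widehat{\mathrm{se}}/\mathrm{se}\to1$.

Apply the expansion of Appendix B.1 to the reward $\mathbf 1(x=y)$ under the selected policy. Its value is $d(y)$, and the last factor in $A_k$ becomes $\gamma\xi^TGe_y$. Sum (18) over $y$ with weights $1/n_y$, and use (20), (22), (23) and (6). With $\lambda=H/\sqrt{\min_xn_x}$, this gives
$$\mathbb E\|\tilde d-d\|^2\le2\sum_{1\le k\le L}k!\,2^k\lambda^{2k}\|d\|^2+CN\lambda^2|u|_1^2e^{-2L}\le C\lambda^2\|d\|^2.$$

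Let $\tilde\sigma_x\le B$ be the empirical standard deviation of the kept $\delta_{x,i}$. By (26), $\max_x|\hat\sigma_x-\tilde\sigma_x|\le|\hat V^0-V^*|_\infty=o(B)$. Also,
$$\mathbb E(\tilde\sigma_x-\sigma_x)^2\le\mathbb E|\tilde\sigma_x^2-\sigma_x^2|\le CB^2/\sqrt m.$$
The triangle inequality now gives
$$|\widehat{\mathrm{se}}-\mathrm{se}|\le\|\tilde d-d\|\max_x\hat\sigma_x+\Big(\sum_x\frac{d(x)^2(\hat\sigma_x-\sigma_x)^2}{n_x}\Big)^{1/2}=o_P(B\|d\|).$$
Since $B\|d\|\le2K^*\mathrm{se}$, Slutsky's theorem completes the proof. ∎

### B.3. Proof of Theorem 4

**The family.** Action 2 earns $-3$ and moves to a uniform state. Action 1 moves from states 1 and 2 to state 3 or 4 with equal probability, and leaves every other state unchanged. Its reward is $\pm1$, independent of the transition, with means
$$\mu(1)=-\mu(2)=t\in[-1/4,1/4],\qquad\mu(3)=v/H\ \text{ with }v\in\{0,1\},$$
and mean zero at all other states. Denote the law of the data by $\mathbb P_{t,v}$.

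Here $|V^*|\le1$, action 1 is optimal with gap at least one, and $B=3$ is valid. The law of the state-action path does not depend on $(t,v)$. A pair has stationary probability $1/(4S)$ at states 1 and 2, $3/(4S)$ at states 3 and 4, and $1/(2S)$ elsewhere. Action 2 makes all hitting times $O(S)$, so $\tau\le C$.

The two rows of $P$ involved in $\psi$ coincide, so $d=u$. Thus
$$\psi=2t,\qquad\mathrm{se}^2=\frac2m\Big(1-t^2+\frac{\gamma^2v^2}4\Big),\qquad K\le4.$$

**The contradiction.** Suppose that $\hat\psi_n$ has the stated limit along every sequence. Put $Y_n=\sqrt{m/2}\,\hat\psi_n$. Let $X_n$ be the sum of the action-1 rewards at state 1, minus the corresponding sum at state 2, divided by $\sqrt{2m}$.

Under $\mathbb P_{0,0}$, Lemma 1 and the central limit theorem, applied conditionally on the path, give $X_n\Rightarrow\mathcal N(0,1)$. For $t=h/\sqrt{2m}$ with $h$ fixed,
$$\log\frac{d\mathbb P_{t,0}}{d\mathbb P_{0,0}}=hX_n-h^2/2+o_P(1).$$
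Pass to a subsequence on which $(Y_n,X_n)\Rightarrow(Y,X)$ under $\mathbb P_{0,0}$. Both marginals are standard normal.

By hypothesis, $Y_n\Rightarrow\mathcal N(h,1)$ under $\mathbb P_{t,0}$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), this limit is also the law of $Y$ reweighted by $e^{hX-h^2/2}$. Hence $\mathbb E[Ye^{hX-h^2/2}]=h$ for every $h$. Differentiating at zero gives $\mathbb EXY=1$, and so $Y=X$ almost surely. Therefore $Y_n-X_n\to0$ in probability under $\mathbb P_{0,0}$.

With probability tending to one, the path takes action 1 at state 3 at most $6m$ times. Given such a path, the likelihood ratio $d\mathbb P_{0,1}/d\mathbb P_{0,0}$ has second moment at most $(1+H^{-2})^{6m}=O(1)$. By Cauchy–Schwarz, $Y_n-X_n\to0$ in probability under $\mathbb P_{0,1}$ as well.

The law of $X_n$ is the same under both measures, so $Y_n\Rightarrow\mathcal N(0,1)$ under $\mathbb P_{0,1}$. But $m\to\infty$ and $m=O(H^2)$ force $\gamma\to1$, so the hypothesis requires $Y_n\Rightarrow\mathcal N(0,5/4)$. This is a contradiction. ∎

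## References

Billingsley P (1961) Statistical methods in Markov chains. *Ann. Math. Statist.* 32(1):12–40.

Chen LHY, Shao QM (2007) Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13(2):581–599.

Fonteneau R, Murphy SA, Wehenkel L, Ernst D (2010) Model-free Monte Carlo-like policy evaluation. *AISTATS*.

Grünewälder S, Obermayer K (2011) The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning* 83. arXiv:0908.3458.

Hahn J, Kuersteiner G (2002) Asymptotically unbiased inference for a dynamic panel model with fixed effects when both $n$ and $T$ are large. *Econometrica* 70(4):1639–1657.

Hoeffding W (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19(3):293–325.

Li X, Yang W, Liang J, Zhang Z, Jordan MI (2023) A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*.

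Liu X (2026) Sharp Gaussian approximation for Q-learning. arXiv:2611.19850.

Lu N, Lee E, Ao R, Simchi-Levi D, Lu J (2026) Optimal value inference for reinforcement learning. arXiv:2609.09981.

Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44(2):713–742.

Mandel T, Liu YE, Brunskill E, Popović Z (2016) Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Mannor S, Simester D, Sun P, Tsitsiklis JN (2007) Bias and variance approximation in value function estimates. *Management Sci.* 53(2):308–322.

Robins J, Li L, Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

Rubtsov A, Samsonov S, Ulyanov V, Naumov A (2026) Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.

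Shi C, Wan R, Chernozhukov V, Song R (2021) Deeply-debiased off-policy interval estimation. *ICML*.

Shi C, Zhang S, Lu W, Song R (2022) Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *J. Roy. Statist. Soc. B* 84(3):765–793.

Su Z, Banerjee I, Klabjan D (2025) Central limit theorems for transition probabilities of controlled Markov chains. arXiv:2508.01517.

van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Yin M, Wang YX (2020) Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.

Zhu Y, Dong J, Lam H (2019) Uncertainty quantification and exploration for reinforcement learning. arXiv:1910.05471. Published in *Operations Research* (2024).
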